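# When Is the Value of Information Concave? Exponential Utility and the Normal Exception

Claude

*Autonomous unpublished manuscript*

We ask which Bayesian decision problems have a value of information that is concave in the numbers of measurements taken from several conditionally independent sources. For finitely many states and a finite value of perfect information, we give an exact answer. Concavity holds for all sources if and only if, up to scale, the decision maker values information like an investor with exponential utility in a complete market with random prices. In every other such problem, the average of two allocations can be worth less than both. This paradox occurs within every one-parameter exponential family of sampling distributions other than the normal family with known variance. One consequence is that an investor with constant relative risk aversion avoids it for all sources exactly when that risk aversion is an integer of at least two. We also classify the problems with finitely many actions, linear payoffs, and a nondegenerate normal prior that avoid the paradox under all linear normal measurements. Finally, for finitely many states, we determine when the knowledge-gradient policy is optimal for all priors and sources, and what it costs to allocate by a concave substitute.

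*Key words:* value of information; concavity; Bayesian design of experiments; exponential utility; knowledge gradient

## 1. Introduction

A decision maker who can consult several sources of information must decide how to divide a budget among them. For example:

- A manufacturer divides its inspections between two tests that are sensitive to different faults.
- An advertiser divides its web traffic among trials that record different kinds of clicks.
- An investor divides its research among several indicators before choosing a portfolio.

If the value of information is concave in the sample sizes, then the continuous version of this problem is a convex program, and a compromise between two good plans is again good. Unfortunately, a compromise can be worse than either plan. Suppose that a machine has one of two equally likely faults. Test 1 detects fault 1 half the time when it is present, and is otherwise silent. Test 2 does the same for fault 2. Running either test twice gives a wrong diagnosis with probability 1/8. Running each test once gives a wrong diagnosis with probability 1/4.

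Frazier and Powell (2010) find the same behavior in ranking and selection (R&S) with normal priors and normal samples. They prove that concavity would make equal allocation optimal among identical alternatives, and show that equal allocation is often not optimal. They also identify cases in which concavity does hold, including two tied alternatives and sufficiently large samples, and they suggest that its failure comes from the discreteness of the final decision. Their work raises the question studied here: exactly which decision problems are free of the paradox?

Earlier work gives sufficient conditions on each side. Radner and Stiglitz (1984) show that the marginal value of a small amount of information is typically zero, and Chade and Schlee (2002) and De Lara and Gilotte (2007) extend this result. Whitmeyer (2024) restores concavity by measuring the quantity of information differently. Moscarini and Smith (2002) study large samples from one source. Baker (2022) treats large samples from several sources, where preferences over allocations need not be convex.

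The closest earlier work concerns Shannon information. This criterion is concave in the size of a single sample (Lindley 1956), and is jointly concave for normal sources (Payaró and Palomar 2009). Kireeva and Mourrat (2023) ask whether mixing two arbitrary sources always helps under this criterion. They answer negatively using Bernoulli sources, including the pair in our example. We consider their question for all finite-state criteria at once.

A related literature characterizes costs of information. Pomatto et al. (2023) treat costs that are additive across independent experiments, and Bordoli and Iijima (2025) treat costs that are subadditive and convex under randomization. Like Pomatto et al., we represent experiments by their distributions of log-likelihood ratios and work with cumulants.

Our main result, Theorem 1, applies to problems with finitely many states, any set of actions, and a finite value of perfect information. It shows that there are only two possibilities.

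- The problem is equivalent to investing with exponential utility at random prices, and its value of information is concave for all sources.
- The paradox occurs within every nonnormal one-parameter exponential family, such as the Bernoulli, Poisson, or exponential distributions. For suitably chosen sources, it occurs even when every source is sampled many times and almost all the value of perfect information has been collected.

Thus, making the decision continuous or the payoff smooth does not remove the paradox.

The normal family is a true exception, and Theorem 2 treats its most common setting: a normal prior, finitely many linear payoffs, and arbitrary linear measurements. There the paradox is absent exactly when the actions lie on a line, or when they are tied under the prior and the problem is equivalent to a sum of separate yes-or-no decisions.

We define the problem in §2 and state the main result in §3. Section 4 treats the normal case. Section 5 characterizes the finite-state problems in which myopic measurement is always optimal. Section 6 shows that, in finite problems with a unique best action in each state, allocating by a concave substitute costs a factor of two in the budget in the worst case. Proofs not given in the text are in the appendix.

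## 2. The Information Collection Problem

Except where we say otherwise, the unknown state $\theta$ lies in $\{1,\dots,k\}$, where $k\ge2$, and has prior probabilities $\pi_\theta>0$. The decision maker chooses an action $a$ from an arbitrary nonempty set and receives a real payoff $u(a,\theta)$. We assume that $\sup_a u(a,\theta)<\infty$ for each $\theta$, which says that perfect information has finite value.

Let $\ell(a,\theta)=\sup_{a'}u(a',\theta)-u(a,\theta)$ be the regret, and define the *risk function*

$$\rho(t)=\inf_a\sum_\theta \pi_\theta t_\theta\,\ell(a,\theta),\qquad t\in\mathbb R_+^k. \tag{1}$$

This function is nonnegative, nondecreasing, concave, and homogeneous of degree one. It vanishes when $t$ has at most one nonzero coordinate. It is continuous, because an infimum of linear functions is upper semicontinuous, and monotonicity and homogeneity give lower semicontinuity. These two properties also give $\rho(\mathbf 1)\min_\theta t_\theta\le\rho(t)\le\rho(\mathbf 1)\max_\theta t_\theta$, where $\mathbf 1=(1,\dots,1)$.

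There are $M$ *sources*. A measurement of source $i$ has density $q_{i\theta}$ in state $\theta$, and all measurements are independent given the state. An *allocation* $n\in\mathbb Z_+^M$ takes $n_i$ measurements from source $i$. Write $q^n(y)\in\mathbb R_+^k$ for the vector of likelihoods of the resulting data $y$. The expected opportunity cost and the value of information are

$$L(n)=\int\rho\big(q^n(y)\big)\,dy,\qquad v(n)=\rho(\mathbf 1)-L(n), \tag{2}$$

where $dy$ denotes the dominating measure.

We call $v$ *concave* if it extends to a concave function on $\mathbb R_+^M$. A *paradox* is a pair of allocations $n',n''$ with the same total and an integral midpoint such that

$$v\Big(\frac{n'+n''}{2}\Big)<\min\{v(n'),v(n'')\}.$$

Concavity rules out paradoxes.

An *exponential family* consists of densities $\exp(\eta y-\kappa(\eta))$ with respect to a measure on $\mathbb R$ that is not concentrated at one point. We let $\eta$ range over any fixed open interval $I$ on which $\kappa$ is finite, however short. A source *belongs to the family* if its distribution in each state $\theta$ is the member with some parameter $\eta_\theta\in I$. The family is *nonnormal* if its members are not normal distributions.

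## 3. The Finite-State Case

### 3.1. A Concave Class

Let $\Delta$ be the probability simplex in $\mathbb R^k$. For $\alpha\in\Delta$, write $t^\alpha=\prod_\theta t_\theta^{\alpha_\theta}$, with $0^0=1$.

Consider an investor with utility $-e^{-c}$ who chooses a wealth $c_\theta$ in each state, subject to the budget constraint $\sum_\theta\alpha_\theta c_\theta\le0$ at prices $\alpha\in\Delta$. The inequality of arithmetic and geometric means gives the standard formula

$$\inf_c\sum_\theta\pi_\theta t_\theta e^{-c_\theta}=t^\alpha\prod_{\theta:\,\alpha_\theta>0}(\pi_\theta/\alpha_\theta)^{\alpha_\theta}$$

(see, e.g., Cabrales et al. 2017). The last product lies between $\min_\theta\pi_\theta$ and 1.

Now let the prices be random, independent of the state and the data, and announced after measurement but before trading. Averaging over prices leads to risk functions of the form

$$\rho(t)=\int_\Delta t^\alpha\,\nu(d\alpha), \tag{3}$$

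where $\nu$ is a finite nonnegative measure. Prices at a vertex of $\Delta$ contribute nothing to the value of information, so we take $\nu$ to have no mass there. Thus (3) says that the value of information is a fixed nonnegative multiple of its value to such an investor.

**Proposition 1.** *If (3) holds, then $v$ is concave for every finite collection of sources.*

*Proof.* Let $H_i(\alpha)=\int\prod_\theta q_{i\theta}(y)^{\alpha_\theta}\,dy\in[0,1]$ be the Hellinger transform of source $i$ (see Torgersen 1991). Tonelli's theorem gives

$$L(n)=\int_\Delta\prod_iH_i(\alpha)^{n_i}\,\nu(d\alpha). \tag{4}$$

As a function of $n\in\mathbb R_+^M$, the integrand is the exponential of a linear function, or a pointwise limit of such exponentials. It is therefore convex. □

### 3.2. The Characterization

Our main result shows that there are no other examples, even if we ask for much less than concavity.

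**Theorem 1.** *Fix a decision problem and prior as in §2, a nonnormal exponential family, an integer $N^*\ge0$, and $\delta>0$. The following are equivalent.*

*(a) No finite collection of sources from the family has a paradox in which both allocations and their midpoint measure every source at least $N^*$ times and have $L<\delta$.*

*(b) No two sources, of any kind, satisfy $v(1,1)<v(2,0)=v(0,2)$.*

*(c) For every finite collection of sources of any kind, $v$ is concave.*

*(d) The risk function has the form (3).*

Condition (b) involves only two equally good sources and a budget of two. Condition (a) involves only one type of data, and only allocations that are nearly as valuable as perfect information. Either one forces concavity everywhere.

The sources that violate (a) depend on $N^*$ and $\delta$. The theorem therefore rules out eventual concavity with a threshold common to all sources. It does not rule out thresholds that depend on the sources, like those of Frazier and Powell (2010).

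The idea of the proof is to pretend that (4) holds with a signed measure $\nu$. The second derivative of $L$ in a direction $z$ then integrates the square of $\sum_i z_i\log H_i(\alpha)$ against a positive reweighting of $\nu$. For normal sources, $\log H_i$ is quadratic in $\alpha$, so concavity tests $\nu$ only against squares of quadratics. In any other exponential family, small changes of allocation can imitate every polynomial that vanishes at the vertices of $\Delta$. These tests are numerous enough to show both that $\nu$ exists and that it is nonnegative.

### 3.3. Consequences

Theorem 1 separates problems that look very much alike. Consider an investor with unit wealth, known positive prices $\alpha$, and constant relative risk aversion $\gamma>0$. The utility of wealth $c>0$ is $c^{1-\gamma}/(1-\gamma)$, or $\log c$ when $\gamma=1$.

**Corollary 1.** *If $\gamma\in\{2,3,4,\dots\}$, this investor's value of information is concave for all sources. For every other $\gamma>0$, there is a paradox in every nonnormal exponential family.*

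When $\gamma=1$, the value of information is Shannon's mutual information. The counterexamples of Kireeva and Mourrat (2023) thus have counterparts for every prior in §2 and every nonnormal exponential family. Because mutual information is concave for normal sources, the word "nonnormal" cannot be removed from Theorem 1.

For finitely many actions, the negative conclusion extends to arbitrary state spaces.

**Corollary 2.** *Consider any prior on any state space, and finitely many actions with integrable payoffs. Suppose that learning whether some event has occurred has positive value. Then every nonnormal exponential family contains sources, depending on the state only through that event, that produce a paradox.*

*Proof.* Averaging the payoffs over the event and over its complement gives a two-state problem with $\rho(\mathbf 1)>0$. Both $\rho(\epsilon,1)$ and $\rho(1,\epsilon)$ are $O(\epsilon)$. If (3) held, the Cauchy–Schwarz inequality would give

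$$\epsilon^2\rho(\mathbf 1)^2=\rho(\epsilon,\epsilon)^2\le\rho(\epsilon^2,1)\,\rho(1,\epsilon^2)=O(\epsilon^4),$$

which is false for small $\epsilon$. Now apply Theorem 1. □

## 4. The Normal Case

In this section the state is a vector $\theta\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. The actions form a finite set $A\subset\mathbb R^d$ with at least two points, and action $a$ pays $a\cdot\theta$. A *linear source* is a vector $w\in\mathbb R^d$, and its measurement is $w\cdot\theta$ plus independent standard normal noise. As before, $v(n)$ is the gain in optimal expected payoff. R&S is the case in which $A$ consists of the unit coordinate vectors. Other choices of $A$ describe portfolios of projects, routes, or assignments.

Call the actions *tied* if $a\cdot\mu$ is the same for all $a\in A$. Let $K$ be the convex hull of $A$, and let $K-K=\{x-x':x,x'\in K\}$. A *zonotope* is a Minkowski sum of finitely many line segments.

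**Theorem 2.** *In this model, $v$ is concave for every finite collection of linear sources if and only if the actions are tied and $K-K$ is a zonotope. No finite collection of linear sources has a paradox if and only if either this condition holds or $A$ lies on a line.*

The zonotope condition has a simple meaning. If the actions are tied and $K-K=\sum_l[-z_l,z_l]$, the proof shows that information is worth exactly what it is worth to someone who separately accepts or rejects projects paying $z_1\cdot\theta,\,z_2\cdot\theta,\dots$. Discrete decisions are therefore compatible with concavity, provided that they are tied and separable in this sense.

**Corollary 3.** *An R&S problem with a positive definite prior covariance and $d\ge2$ alternatives is free of paradoxes under all linear sources if and only if $d=2$, or $d=3$ and the prior means are equal. When $d\le3$ and the prior means are equal, $v$ is concave.*

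*Proof.* The actions lie on a line only when $d=2$. For $d\le3$, the set $K-K$ is a segment or a centrally symmetric polygon, and hence a zonotope. For $d\ge4$, its face in the direction $e_1+e_2+e_3-e_4$ is a triangle, so it is not a zonotope. □

The two-alternative cases are those discussed by Frazier and Powell (2010, §5). Corollary 3 adds one case and shows that the list is then complete. Its negative part allows sources that measure combinations of alternatives.

## 5. The Sequential Case

We return to the model of §2 and let each measurement depend on earlier results. The knowledge-gradient (KG) policy always measures a source whose next measurement, taken alone, has the greatest value under the current posterior (Gupta and Miescke 1996, Frazier et al. 2008). Frazier and Powell (2010) show how nonconcavity can mislead this policy, whereas Liang et al. (2017) give conditions under which myopic choice among normal sources is optimal. For arbitrary sources, even concavity is not enough.

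**Theorem 3.** *For a decision problem as in §2, the following are equivalent.*

*(a) The KG policy is optimal for every positive prior, every pair of sources, and a budget of two.*

*(b) The KG policy is optimal for every positive prior, every finite collection of sources, and every budget.*

*(c) $\rho(t)=\rho(\mathbf 1)\,t^\alpha$ for some $\alpha\in\Delta$.*

Concavity thus corresponds to exponential utility with random prices, and the optimality of myopic measurement to exponential utility with known prices.

## 6. The Price of Concavity

When $v$ is not concave, we may still choose an allocation by solving a substitute problem whose value of information is concave for all sources. Theorem 1 lists all such substitutes, so we can ask how well the best one performs.

Suppose that there are finitely many states and actions, that each state has exactly one optimal action, and that these actions are not all the same. Let $\mathcal D$ be the set of pairs of states with different optimal actions, and define

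$$S(n)=\sum_{\{\theta,\theta'\}\in\mathcal D}\ \prod_i\Big(\int\sqrt{q_{i\theta}(y)q_{i\theta'}(y)}\,dy\Big)^{n_i}.$$

This is (4) with unit masses at the midpoints of certain edges of $\Delta$, and so it is convex. Let $L^*(N)$ be the least value of $L$ among allocations with at most $N$ measurements.

**Theorem 4.** *Under these assumptions, the following hold.*

*(a) There is a constant $C$, depending only on the payoffs and the prior, such that for all sources and all $N$, every allocation $\hat n$ minimizing $S$ with budget $N$ satisfies $L(2\hat n)\le C\,L^*(N)$.*

*(b) Let $1\le c<2$. Let $\tilde L$ be the opportunity cost of any problem as in §2, on the same states, whose value of information is concave for all sources. Then there are two sources, and allocations $\hat n^N$ minimizing $\tilde L$ with budget $N$, such that $L(\lceil c\hat n^N\rceil)/L^*(N)\to\infty$.*

Part (a) follows from the classical Bhattacharyya bounds (Kailath 1967). Part (b) relies on Theorem 1, and shows that no other such substitute improves on the factor of two.

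## 7. Conclusion

With finitely many states, freedom from the allocation paradox for all sources is equivalent to concavity, and both are equivalent to valuing information like an exponential-utility investor. Restricting the sources to one exponential family does not enlarge this class, unless the family is normal. In the linear normal model with finitely many actions, concavity for all sources holds exactly for tied problems that separate into yes-or-no decisions.

These results suggest caution in carrying intuition from normal models to counts or binary trials. They also explain why the Bhattacharyya criterion is a natural substitute in finite problems: it can be optimized by convex programming, and no universally concave decision criterion has a smaller worst-case cost in budget.

## Appendix. Proofs

### Preliminaries for Theorem 1

We use two classical results.

- If a characteristic function is the exponential of a polynomial, then that polynomial has degree at most two (Marcinkiewicz 1939).
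- If $r:\mathbb R^d\to\mathbb R$ is continuous and $\sum_{i,j}c_ic_j\,r(x_i+x_j)\ge0$ for all finite families $c_i\in\mathbb R$ and $x_i\in\mathbb R^d$, then $r(x)=\int e^{\alpha\cdot x}\,\nu(d\alpha)$ for a finite nonnegative measure $\nu$ on $\mathbb R^d$ (Widder 1934 for $d=1$, Devinatz 1955 in general; see also Berg et al. 1984, Chapter 6).

Put $d=k-1$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$, let $e_k=0$, and let $\mathcal V=\{e_1,\dots,e_k\}$. Define

$$r(x)=\rho(e^{x_1},\dots,e^{x_d},1),\qquad \omega(x)=\max(1,e^{x_1},\dots,e^{x_d}).$$

Then $0\le r\le\rho(\mathbf 1)\omega$, $\ \omega(x)\le e^{|x|}$, and $\omega(x+y)\le\omega(x)\omega(y)$.

For signed measures $f,g$ with finite norm $\|f\|=\int\omega\,d|f|$, define

$$B(f,g)=\int r\,d(f*g),\qquad \hat f(\alpha)=\int e^{\alpha\cdot x}f(dx).$$

We identify densities with measures, and write $L^1(\omega)$ for the densities of finite norm. The form $B$ is symmetric and bilinear, and

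$$\|f*g\|\le\|f\|\,\|g\|,\qquad |B(f,g)|\le\rho(\mathbf 1)\|f\|\,\|g\|,\qquad |\hat f(e_\theta)|\le\|f\|.$$

For sources with positive densities, the *law* of an allocation is the distribution $m$, in state $k$, of the vector $(\log(q^n_\theta/q^n_k))_{\theta\le d}$. It satisfies $\hat m=1$ on $\mathcal V$, and hence $\|m\|\le k$. By homogeneity, $L(n)=\int r\,dm$. If $n$ and $n'$ have laws $m$ and $m'$, then $n+n'$ has law $m*m'$, so

$$L(n+n')=B(m,m'). \tag{5}$$

Let $\varphi_T$ be the density of $d$ independent $\mathcal N(-T/2,T)$ variables. It is the law of one observation of $\sqrt T e_\theta+Z$, with $Z$ standard normal in $\mathbb R^d$.

For fixed $T$, write $\varphi=\varphi_T$, and let $\mathcal P$ be the space of polynomial multiples of $\varphi$. Every element of $\mathcal P$ can be written as $P(-\partial)\varphi$ for a polynomial $P$. Its transform is $P\hat\varphi$, which equals $P$ on $\mathcal V$.

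The space $\mathcal P$ is dense in $L^1(\omega)$. Indeed, suppose that a function $\psi$ with $|\psi|\le\omega$ annihilates $\mathcal P$. The Fourier transform of $\psi\varphi$ is entire and has all derivatives zero at the origin, so $\psi=0$ almost everywhere.

### Three Lemmas

The first lemma reduces (3) to an inequality on $\mathcal P$.

**Lemma 1.** *Suppose that $\rho(\mathbf 1)>0$, and that $B(f,f)\ge0$ for every $f\in\mathcal P$ with $\hat f=0$ on $\mathcal V$ and $B(f,\varphi)=0$. Then (3) holds.*

*Proof.* Let $\Lambda f=(\hat f(e_1),\dots,\hat f(e_k),B(f,\varphi))$. We first claim that, for a bounded sequence $f_j$ in $L^1(\omega)$,

$$\Lambda f_j\to0\quad\text{implies}\quad\liminf_j B(f_j,f_j)\ge0. \tag{6}$$

By density, we may assume that $f_j\in\mathcal P$. Let $R:\Lambda(\mathcal P)\to\mathcal P$ be a linear right inverse of $\Lambda$. It is bounded because its domain has finite dimension. The hypothesis applies to $f_j-R\Lambda f_j$, and $\|R\Lambda f_j\|\to0$. This proves (6).

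Next we remove the constraints. For a positive vector $t\in\mathbb R^k$, let $[t]$ be the mass $t_k$ placed at $(\log(t_\theta/t_k))_{\theta\le d}$. Its transform at $e_\theta$ is $t_\theta$, and its norm is $\max_\theta t_\theta$. Writing $\circ$ for the coordinatewise product, we have $[t]*[t']=[t\circ t']$ and

$$\int r\,d([t]*g)=\int\rho(t_1e^{x_1},\dots,t_de^{x_d},t_k)\,g(dx). \tag{7}$$

Take $f\in L^1(\omega)$ with $B(f,\varphi)=0$. Let $t^{(\theta)}$ equal 1 in coordinate $\theta$ and $\epsilon\in(0,1)$ elsewhere, and put

$$z_\epsilon=\sum_\theta\hat f(e_\theta)\,\varphi*[t^{(\theta)}].$$

As $\epsilon\to0$, the norm of $z_\epsilon$ stays bounded and $\hat z_\epsilon\to\hat f$ on $\mathcal V$. Each $t^{(\theta)}$ and each $t^{(\theta)}\circ t^{(\theta')}$ tends to a vector with at most one nonzero coordinate, and $\rho$ vanishes at all such vectors. By (7) and dominated convergence, $B(z_\epsilon,\varphi)$, $B(z_\epsilon,f)$, and $B(z_\epsilon,z_\epsilon)$ all tend to zero. Applying (6) to $f-z_\epsilon$ gives $B(f,f)\ge0$.

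Because $B(\varphi,\varphi)>0$, any $f\in L^1(\omega)$ can be written as $f_0+c\varphi$ with $B(f_0,\varphi)=0$. Thus $B(f,f)=B(f_0,f_0)+c^2B(\varphi,\varphi)\ge0$.

Take $f$ to be a combination of densities on small balls, and shrink the balls. This gives $\sum c_ic_j\,r(x_i+x_j)\ge0$, and hence $r(x)=\int e^{\alpha\cdot x}\nu(d\alpha)$.

Suppose that a point of the support of $\nu$ lies outside the convex hull of $\mathcal V$. By separation, there are $x$ and $\beta>0$ such that $\alpha\cdot x\ge\log\omega(x)+\beta$ for all $\alpha$ near that point. Then $r(sx)/\omega(sx)\to\infty$ as $s\to\infty$, a contradiction.

Setting $\alpha_k=1-\sum_{\theta\le d}\alpha_\theta$ now gives (3) for positive $t$ by homogeneity, and for all $t$ by continuity. The mass of $\nu$ at a vertex is the value of $\rho$ at that vertex, which is zero. □

We now use the exponential family. The function $\kappa$ is real analytic on $I$. If it were a polynomial, analytic continuation and Marcinkiewicz's theorem would make the family normal. So each derivative of $\kappa$ has only countably many zeros, and we may fix $\eta_0\in I$ with

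$$\kappa_j:=\kappa^{(j)}(\eta_0)\ne0\qquad\text{for all }j\ge2.$$

This way of obtaining all polynomials from one nonpolynomial function is borrowed from approximation theory (Leshno et al. 1993).

For small $b\in\mathbb R^d$, let $\mathcal S(b)$ be the source with parameter $\eta_0+b_\theta$ in state $\theta\le d$ and parameter $\eta_0$ in state $k$. Put $\bar\kappa(z)=\kappa(\eta_0+z)-\kappa(\eta_0)$. A measurement $Y$ has log-likelihood ratios $b_\theta Y-\bar\kappa(b_\theta)$. Its law $m$ therefore satisfies

$$\log\hat m(\alpha)=\bar\kappa(\alpha\cdot b)-\sum_{\theta\le d}\alpha_\theta\bar\kappa(b_\theta)=\sum_{j\ge2}\frac{\kappa_j}{j!}P_{j,b}(\alpha), \tag{8}$$

where

$$P_{j,b}(\alpha)=(\alpha\cdot b)^j-\sum_{\theta\le d}\alpha_\theta b_\theta^j.$$

On any bounded subset of $\mathbb C^d$, the series converges uniformly once $b$ is small.

**Lemma 2.** *Let $P\ne0$ be a real polynomial that vanishes on $\mathcal V$. For each small $\epsilon>0$, there is a finite collection of sources from the family, and there are two allocations with equal totals that measure each source at least $N^*$ times, whose laws $m_\epsilon,m'_\epsilon$ have the following property. For every $g\in\mathcal P$, as $\epsilon\to0$,*

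$$g*m_\epsilon\to g,\qquad g*m'_\epsilon\to g,\qquad g*\frac{m_\epsilon-m'_\epsilon}{\epsilon}\to P(-\partial)g\qquad\text{in }L^1(\omega).$$

*Proof.* The powers $(\alpha\cdot b)^j$ span all polynomials. Consider the linear map that subtracts from a polynomial its affine interpolant on $\mathcal V$. It fixes $P$, sends affine functions to zero, and sends $(\alpha\cdot b)^j$ to $P_{j,b}$. So $P$ is a linear combination of polynomials $P_{j,b}$ with $j\ge2$. Because $\kappa_j\ne0$, we can rescale the vectors $b$ to obtain a finite sum

$$P=\sum_l s_l\,\kappa_{j_l}P_{j_l,b_l},\qquad s_l\in\{-1,1\}.$$

Let $D=\max_lj_l$. For $i=0,\dots,j_l$, define the integers $c_{li}=s_l(-1)^{j_l-i}\binom{j_l}{i}$. From the source $\mathcal S((i+1)\epsilon^{1/j_l}b_l)$, the first allocation takes $N^*+\max(c_{li},0)$ measurements and the second takes $N^*+\max(-c_{li},0)$.

The finite difference $\sum_ic_{li}(i+1)^j$ equals 0 for $0\le j<j_l$ and $s_l\,j_l!$ for $j=j_l$. The case $j=0$ shows that the totals are equal. The other cases, together with (8), give

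$$\log\hat m_\epsilon-\log\hat m'_\epsilon=\epsilon P+O(\epsilon^{1+1/D})$$

uniformly on the unit polydisc in $\mathbb C^d$. Also $\hat m'_\epsilon\to1$ uniformly there. So the transform of $\sigma_\epsilon=(m_\epsilon-m'_\epsilon)/\epsilon$ converges uniformly to $P$. By Cauchy's formula, for each multi-index $\beta$, the number $\int y^\beta\sigma_\epsilon(dy)/\beta!$ converges to the coefficient of $\alpha^\beta$ in $P$.

Translation by $y$ multiplies the norm by at most $e^{|y|}$. Taylor's formula therefore gives a constant $C_g$ such that

$$\Big\|g(\cdot-y)-\sum_{|\beta|\le D}\frac{y^\beta}{\beta!}(-\partial)^\beta g\Big\|\le C_g|y|^{D+1}e^{|y|}. \tag{9}$$

The number of measurements does not depend on $\epsilon$, and in state $k$ they all have parameter $\eta_0$. Hence, under either law, $|y|\le\epsilon^{1/D}U$ for a fixed random variable $U$ with a finite exponential moment. It follows that $\int|y|^{D+1}e^{|y|}\,d|\sigma_\epsilon|=O(\epsilon^{1/D})$.

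Integrating the expansion in (9) against $\sigma_\epsilon$ proves the third limit. The first two follow in the same way from the bound $\|g(\cdot-y)-g\|\le C'_g|y|e^{|y|}$. □

The last lemma shows that the family can also imitate normal measurements.

**Lemma 3.** *(i) Let $T>0$. Take $N$ measurements from each source $\mathcal S(\sqrt{T/(N\kappa_2)}\,e_\theta)$, $\theta\le d$, and a bounded number of further measurements from sources $\mathcal S(b)$ with $b\to0$. As $N\to\infty$, the law converges weakly to $\varphi_T$.*

*(ii) If probability measures $m_N$ converge weakly to $m$, and $\hat m_N=\hat m=1$ on $\mathcal V$, then $\int r\,dm_N\to\int r\,dm$.*

*Proof.* In (i), equation (8) shows that the log transform converges at every $\alpha\in\mathbb R^d$ to $\frac T2\sum_\theta(\alpha_\theta^2-\alpha_\theta)=\log\hat\varphi_T(\alpha)$. This implies weak convergence.

In (ii), the positive continuous function $\sum_{\theta\le k}e^{e_\theta\cdot x}$ has the same integral under each $m_N$ as under $m$. It is therefore uniformly integrable, and a multiple of it dominates the continuous function $r$. □

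### Proof of Theorem 1

Proposition 1 shows that (d) implies (c), and (c) clearly implies (a) and (b). We suppose that (d) fails and show that (a) and (b) fail. We have $\rho(\mathbf 1)>0$, since otherwise (3) would hold with $\nu=0$.

*Step 1: a direction of negative curvature.* The function $\lambda(T)=\int r\varphi_T$ is positive and differentiable on $(0,\infty)$. It tends to zero as $T\to\infty$. Indeed, from $\sqrt Te_\theta+Z$ we can guess the state with vanishing error probability, and then use a fixed action whose regret in the guessed state is as small as we like. We may therefore fix $T$ with

$$\lambda(2T)<\delta,\qquad\lambda'(2T)\ne0.$$

The map $T\mapsto\varphi_T$ is differentiable in $L^1(\omega)$, with derivative $\dot\varphi\in\mathcal P$. Because $B(\varphi_T,\varphi_{T'})=\lambda(T+T')$, we have $B(\varphi,\varphi)<\delta$ and $B(\dot\varphi,\varphi)\ne0$.

By Lemma 1, there is $f=P(-\partial)\varphi$, with $P=0$ on $\mathcal V$, such that $B(f,\varphi)=0$ and $B(f,f)<0$. Fix $s_0>0$ such that $B(f+s\dot\varphi,f+s\dot\varphi)<0$ for $|s|\le s_0$.

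*Step 2: two equally valuable experiments.* Take $m_\epsilon,m'_\epsilon$ from Lemma 2, and set

$$F_s=\varphi_{T+s\epsilon}*m_\epsilon,\qquad G=\varphi*m'_\epsilon.$$

By Lemma 2 and the bound $\|m_\epsilon\|\le k$, as $\epsilon\to0$ we have

$$F_s\to\varphi,\qquad G\to\varphi,\qquad (F_s-G)/\epsilon\to f+s\dot\varphi$$

in norm, uniformly for $|s|\le s_0$. Consequently,

$$\frac{B(F_s,F_s)-B(G,G)}{\epsilon}=B\Big(\frac{F_s-G}{\epsilon},F_s+G\Big)\to2sB(\dot\varphi,\varphi).$$

Fix $\epsilon$ so small that the left side has opposite signs at $s=\pm s_0$, and that $B(F_s-G,F_s-G)<0$ and $B(F_s,G)<\delta$ for all $|s|\le s_0$. By the intermediate value theorem, the left side vanishes at some $s$. For that $s$,

$$B(F_s,F_s)=B(G,G)<B(F_s,G)<\delta. \tag{10}$$

*Step 3: returning to the family.* Add to the sources of Lemma 2 two groups of $d$ sources from Lemma 3(i), one for $T+s\epsilon$ and one for $T$. Extend the first allocation of Lemma 2 by $N\ge N^*$ measurements of each source in the first group and $N^*$ of each source in the second. Extend the second allocation with the roles of the groups reversed.

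Call the results $n^1$ and $n^2$. They have equal totals and measure every source at least $N^*$ times. As $N\to\infty$, their laws converge weakly to $F_s$ and $G$. By (5), (10), and Lemma 3(ii) applied to the convolutions, for large $N$ we have

$$\max\{L(2n^1),L(2n^2)\}<L(n^1+n^2)<\delta.$$

Thus $2n^1$ and $2n^2$ violate (a).

*Step 4: two sources.* Regard $n^1$ and $n^2$ as single measurements of two new sources, labeled so that $L(2n^1)\ge L(2n^2)$. Both costs are positive. Put $c=\sqrt{L(2n^2)/L(2n^1)}\in(0,1]$, and alter the first source so that, with probability $1-c$, it reveals the state instead. For this pair of sources,

$$L(2,0)=c^2L(2n^1)=L(0,2),\qquad L(1,1)=cL(n^1+n^2)>c^2L(2n^1).$$

This violates (b). □

### Proof of Corollary 1

For $\gamma\ne1$, put $b_\theta=\pi_\theta^{1/\gamma}\alpha_\theta^{1-1/\gamma}$. Solving the portfolio problem by Hölder's inequality gives

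$$\rho(t)=\frac1{\gamma-1}\Big[\Big(\sum_\theta b_\theta t_\theta^{1/\gamma}\Big)^\gamma-\sum_\theta b_\theta^\gamma t_\theta\Big].$$

If $\gamma\ge2$ is an integer, the multinomial theorem puts this in the form (3).

Conversely, (3) implies that $x\mapsto\rho(e^x,1,0,\dots,0)$ extends to an entire function. For $\gamma\ne1$, the same is then true of $h(x)=(b_1e^{x/\gamma}+b_2)^\gamma$. Its logarithmic derivative is $b_1e^{x/\gamma}/(b_1e^{x/\gamma}+b_2)$, which has poles with residue $\gamma$. Such a residue is the order of a zero of $h$, so $\gamma$ is an integer.

For $\gamma=1$, put $z=\pi_1e^x$. Then

$$\rho(e^x,1,0,\dots,0)=(z+\pi_2)\log(z+\pi_2)-z\log z-\pi_2\log\pi_2.$$

If this were entire in $x$, then $\log(\pi_1e^x+\pi_2)$ would extend to a meromorphic function. Its derivative would have poles with residue 1, which is impossible for the derivative of a meromorphic function. Theorem 1 now gives both assertions. □

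### Proof of Theorem 2

A linear change of coordinates makes $\Sigma$ the identity matrix $\mathrm{Id}$ and preserves the conditions in the theorem. Put $J=\sum_in_iw_iw_i^{\mathsf T}$. The posterior mean is distributed as $\mu+X$, where $X$ is centered normal with covariance $C(J)=\mathrm{Id}-(\mathrm{Id}+J)^{-1}$. Write $h_K(x)=\max_{a\in K}a\cdot x$. Then

$$v(n)=W(J):=g(C(J)),\qquad g(C)=\mathbb E\,h_K(\mu+C^{1/2}Z)-h_K(\mu).$$

*Sufficiency.* For each $z$, the function $z^{\mathsf T}C(J)z$ is concave in $J$, by the convexity of matrix inversion.

If $A$ lies on a line with direction $z$, then Jensen's inequality shows that $g(C)$ is a nondecreasing function of $z^{\mathsf T}Cz$. So $v$ is quasiconcave and has no paradox.

If the actions are tied, then $g(C)=\mathbb Eh_K(X)=\frac12\mathbb Eh_{K-K}(X)$ by the symmetry of $X$. When $K-K=\sum_l[-z_l,z_l]$, this becomes

$$g(C)=\sum_l\mathbb E(z_l\cdot X)^+=\frac1{\sqrt{2\pi}}\sum_l\sqrt{z_l^{\mathsf T}Cz_l},$$

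and so $v$ is concave.

*Necessity.* Suppose that there is no paradox. Given positive semidefinite $J$ and $J'$, write each of $J/2$ and $J'/2$ as a sum of $d$ matrices $ww^{\mathsf T}$. Measuring the first $d$ of these sources twice gives $J$, measuring the last $d$ twice gives $J'$, and measuring all of them once gives $(J+J')/2$. Hence $W((J+J')/2)\ge\min\{W(J),W(J')\}$. Because $W$ is continuous, it is quasiconcave.

We consider three cases. In two of them we use the fact that a positive quasiconcave function on a convex cone is concave if it is homogeneous of degree one.

*Case 1: one action $a^*$ is uniquely best under the prior.* For $a\ne a^*$, put $\Delta_a=(a^*-a)\cdot\mu>0$ and $z_a=(a-a^*)/\Delta_a$. Then $g$ lies between the largest of the terms $\Delta_a\mathbb E(z_a\cdot X-1)^+$ and their sum. For positive definite $J$, normal tail estimates give

$$\lim_{\epsilon\to0}\epsilon\log W(\epsilon J)=-\frac1{2\psi(J)},\qquad \psi(J)=\max_{a\ne a^*}z_a^{\mathsf T}Jz_a. \tag{11}$$

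So $\psi$ is quasiconcave, and hence concave. It is also a maximum of finitely many linear functions, so it must equal one of them, say $z_b^{\mathsf T}Jz_b$. Letting $J$ tend to $ww^{\mathsf T}$ for $w\perp z_b$ shows that every $z_a$ is parallel to $z_b$. Thus $A$ lies on a line.

Moreover, (11) gives $W(2\epsilon J)>2W(\epsilon J)$ for small $\epsilon$, while $W(0)=0$. So in this case $v$ is never concave for all collections of sources.

*Case 2: the set $A_0$ of best actions has at least two points, but $A_0\ne A$.* We show that this is impossible. Let $w_1$ be a unit vector parallel to the difference of two points of $A_0$, and let $w_2=\mu/|\mu|$. These vectors are orthogonal. For $J=sw_1w_1^{\mathsf T}+tw_2w_2^{\mathsf T}$, we can write

$$W(s,t)=c_0\sqrt{\frac s{1+s}}+E(s,t),\qquad E(s,t)=\mathbb E\,\chi(X),$$

where $c_0>0$ and

$$\chi(x)=\max_{a\in A}a\cdot(\mu+x)-\max_{a\in A_0}a\cdot(\mu+x).$$

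The function $\chi$ is nonnegative and Lipschitz, and it vanishes near 0. So there is $c_1>0$ with $E(\epsilon,\epsilon)\le e^{-3c_1/\epsilon}$ for small $\epsilon$.

Also, $\chi$ is positive near $-2\mu$. For fixed $R>1$, uniformly in $s\le\epsilon$, this gives

$$E(s,R\epsilon)\ge\exp\Big(-\frac{2|\mu|^2+o(1)}{R\epsilon}\Big).$$

Choose $R$ so that the right side exceeds $e^{-c_1/\epsilon}$ for small $\epsilon$, and put $\zeta=e^{-2c_1/\epsilon}$.

The point $(\epsilon,\epsilon)$ lies on the segment from $(\epsilon+\zeta,0)$ to $(\epsilon-(R-1)\zeta,R\epsilon)$. Moving from it to the first endpoint raises the square-root term by an amount of order $\zeta\epsilon^{-1/2}$, and lowers $E$ by at most $e^{-3c_1/\epsilon}$. Moving to the second lowers the square-root term by $O(\zeta\epsilon^{-1/2})$, and raises $E$ by at least $e^{-c_1/\epsilon}-e^{-3c_1/\epsilon}$. For small $\epsilon$, both moves increase $W$, which contradicts quasiconcavity.

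*Case 3: the actions are tied.* Now $W(\epsilon J)/\sqrt\epsilon\to g(J)$, so $g$ is quasiconcave. Its square is homogeneous of degree one and positive on positive definite matrices. By continuity, $g^2$ is concave on all positive semidefinite matrices, and hence so is $g$. With $Q=K-K$, we conclude that $C\mapsto\mathbb Eh_Q(C^{1/2}Z)$ is concave.

A *zonoid* is a limit of zonotopes. We use the following facts (Schneider 2014, §3.5).

1. A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric.
2. A polytope that is a zonoid is a zonotope.
3. Every even $C^\infty$ function on the unit sphere can be written as $x\mapsto\int|x\cdot\xi|\,p(\xi)\,d\xi$, with $p$ even and continuous on the sphere. If $p\ge0$, this is the support function of a zonoid.

Suppose that $Q$ is not a zonotope. Then it has a two-dimensional face that is not centrally symmetric, and this is a proper face because $Q=-Q$. We reduce to three dimensions (compare Witsenhausen 1978). Project $Q$ orthogonally onto the space spanned by the directions of this face and a vector exposing it. The image $Q'$ has a translate of that face, so $Q'$ is not a zonoid. Restricting $C$ to this space shows that $\mathbb Eh_{Q'}(C^{1/2}Z)$ is concave in $C$.

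Average the functions $x\mapsto h_{Q'}(Ox)$ over rotations $O$ of $\mathbb R^3$, using a smooth probability density. The result $h$ is even, is $C^\infty$ on the sphere, and has the same concavity property. Represent $h$ as in fact 3, and take $C=\mathrm{Id}-sww^{\mathsf T}$ for a unit vector $w$ and $0<s<1$. Then

$$\mathbb Eh(C^{1/2}Z)=\sqrt{2/\pi}\int\sqrt{1-s(w\cdot\xi)^2}\;p(\xi)\,d\xi.$$

Concavity in $s$ gives

$$\int\frac{(w\cdot\xi)^4}{(1-s(w\cdot\xi)^2)^{3/2}}\;p(\xi)\,d\xi\ge0.$$

As $s\uparrow1$, the kernel stays bounded outside any neighborhood of $\pm w$, while its integral $2\pi\int_{-1}^1z^4(1-sz^2)^{-3/2}dz$ tends to infinity. Therefore $p(w)\ge0$. Since $w$ was arbitrary, $h$ is the support function of a zonoid.

Concentrating the rotations near the identity shows that $Q'$ is a limit of zonoids, and so is a zonoid. This is a contradiction. Hence $K-K$ is a zonotope.

Concavity excludes paradoxes, so the three cases together prove the necessity of both conditions. □

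### Proof of Theorem 3

Clearly (b) implies (a).

Suppose that (c) holds. A change of prior only rescales the coordinates of $t$, so (c) holds for every positive prior. After any history, one measurement of source $i$ multiplies the expected opportunity cost by $H_i(\alpha)$. No policy with $N$ measurements can therefore have a cost below $\rho(\mathbf 1)(\min_iH_i(\alpha))^N$, and the KG policy attains this cost. This proves (b).

Now suppose that (a) holds. We may assume that $\rho(\mathbf 1)>0$. For a source $E$ with finitely many outcomes and likelihood vectors $q(y)$, and for a positive vector $s$, define

$$m_E(s)=\sum_y\rho(s\circ q(y))\big/\rho(s).$$

This is the fraction of the opportunity cost that remains after one measurement of $E$ when the belief is proportional to $\pi\circ s$.

Assume first that every $q(y)$ is positive, and start from this belief. Fix $0<c<m_E(s)$. Pair $E$ with a source that is silent with probability $c$ in every state, and otherwise reveals the state. The KG policy measures the second source, and measures it again after silence. By (a), this is at least as good as measuring $E$ and then the better of the two sources. Hence

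$$c^2\rho(s)\le\sum_y\rho(s\circ q(y))\min\{c,\;m_E(s\circ q(y))\}.$$

As $c\uparrow m_E(s)$, the left side tends to $\sum_y\rho(s\circ q(y))\,m_E(s)$. It follows that

$$m_E(s\circ q(y))\ge m_E(s)\qquad\text{for every }y. \tag{12}$$

Given another positive vector $s'$, let $E'$ be a binary source with positive likelihood vectors, one of which is proportional to $(s'_\theta/s_\theta)_\theta$. Apply (12) to the source that runs $E'$ with probability $\epsilon$, runs $E$ otherwise, and reports which one it ran. Letting $\epsilon\to0$ gives $m_E(s')\ge m_E(s)$. So $m_E$ is constant. By the continuity of $\rho$, this remains true when some likelihoods are zero.

Finally, take $t\in(0,1)^k$. Let $E$ be silent with probability $t_\theta$ in state $\theta$, and otherwise reveal the state. Then $m_E(s)=\rho(s\circ t)/\rho(s)$, so

$$\rho(s\circ t)\,\rho(\mathbf 1)=\rho(s)\,\rho(t).$$

Homogeneity extends this identity to all positive $t$. Its positive continuous solutions are $\rho(t)=\rho(\mathbf 1)t^\alpha$ with $\alpha\in\mathbb R^k$. Monotonicity and homogeneity force $\alpha\in\Delta$, and continuity extends the formula to $\mathbb R_+^k$. □

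### Proof of Theorem 4

There are positive constants $C_1$ and $C_2$ such that

$$C_1\max_{\{\theta,\theta'\}\in\mathcal D}\min(t_\theta,t_{\theta'})\le\rho(t)\le C_2\sum_{\{\theta,\theta'\}\in\mathcal D}\min(t_\theta,t_{\theta'}). \tag{13}$$

The lower bound holds because each of the finitely many actions has positive regret in at least one state of each pair in $\mathcal D$. For the upper bound, use the action that is optimal in a state with the largest $t_\theta$.

(a) For probability densities $q$ and $q'$, we have

$$\tfrac12\Big(\int\sqrt{qq'}\Big)^2\le\int\min(q,q')\le\int\sqrt{qq'}.$$

Together with (13), this gives $C_3S(n)^2\le L(n)\le C_2S(n)$, where $C_3=C_1/(2|\mathcal D|^2)$. Also $S(2n)\le S(n)^2$. If $n^*$ attains $L^*(N)$, then

$$L(2\hat n)\le C_2S(\hat n)^2\le C_2S(n^*)^2\le(C_2/C_3)\,L^*(N).$$

(b) By Theorem 1, the substitute has a representing measure $\nu$. Number the states so that $\{1,2\}\in\mathcal D$, and let $\nu_0$ be the restriction of $\nu$ to the edge $\alpha_1+\alpha_2=1$. If $\nu_0\ne0$, exchange the two states if necessary so that $c_0:=\nu_0\{\alpha_1\le1/2\}>0$.

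Fix $b\in(1/2,1/c)$. We use two sources, each of which is either silent or reveals the state. Source 1 is silent with probability $e^{-1}$ in state 1 and with probability 1 in state 2. Source 2 is silent with probability $e^{-b}$ in both of these states. Neither is ever silent in any other state. For $n\ne0$, equations (13) and (4) give

$$C_1e^{-n_1-bn_2}\le L(n)\le C_2e^{-n_1-bn_2},\qquad \tilde L(n)=e^{-bn_2}\int e^{-\alpha_1n_1}\,\nu_0(d\alpha).$$

If $\nu_0=0$, we may take $\hat n^N=(0,N)$. Otherwise, every nonzero allocation with budget $N$ satisfies $\tilde L(n)\ge c_0e^{-bN+(b-1/2)n_1}$, whereas $\tilde L(0,N)=\nu_0(\Delta)e^{-bN}$. So the minimizers have $\hat n_1^N$ bounded in $N$.

In both cases, $L(\lceil c\hat n^N\rceil)$ is at least a constant times $e^{-cbN}$, while $L^*(N)\le L(N,0)\le C_2e^{-N}$. Because $cb<1$, the ratio tends to infinity. □
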